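\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ds}{\mathsf d}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\title{Linear Accuracy Lower Bounds for\\ Proximal Sampling of Nonsmooth Targets}
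\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for all samplers that access a nonsmooth potential through its exact proximal map. The target is $\pi\propto e^{-f-g}$, with $f$ smooth and $m$-strongly convex and $g$ convex and $G$-Lipschitz. Put $\Gamma=G/\sqrt m$. Even for $f=m\norm x^2/2$, where a single proximal evaluation returns the mode, every randomized algorithm with error $\sqrt m\,W_2\le\varepsilon$ needs $\Omega(\min\{\Gamma/\varepsilon,\Gamma^{2/3}\})$ evaluations, in dimension polynomial in $\Gamma$. The same bound holds for estimating the mean, and total variation error $1/2$ needs $\Omega(\Gamma^{2/3})$ evaluations. When an iteration may contain polynomially many evaluations, we determine the optimal number of iterations at relative accuracy $\delta=\varepsilon/\Gamma$: it is $1/\delta$, up to a factor $\log(1/\delta)$ on either side. The lower bounds use convex sets whose distance function is almost constant under the Gaussian measure. Such sets enforce linear constraints on a sample while leaving them soft for the proximal map.
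\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

We ask how many proximal evaluations are needed to sample from
\[
 \pi(\mathrm dx)\propto e^{-f(x)-g(x)}\dd x,\qquad x\in\R^d,
\]
when $f$ is smooth and $m$-strongly convex and $g$ is convex and $G$-Lipschitz. The Moreau--Yosida unadjusted Langevin algorithm (MYULA) \cite{DMP} and many of its descendants see $g$ only through
\[
 \prox_{\lambda g}(y)=\arg\min_x\Bigl\{g(x)+\frac{\norm{x-y}^2}{2\lambda}\Bigr\}.
\]
Xin and Zhang \cite{XZ} recently showed that MYULA reaches $\sqrt m\,W_2\le\varepsilon$ in $\widetilde O(1/\varepsilon)$ iterations. Their coefficient is polynomial in the scale-free Lipschitz constant
\[
 \Gamma:=G/\sqrt m .
\]

In optimization, the proximal map removes $G$ from the complexity altogether. For $f=m\norm x^2/2$, the mode of $\pi$ is simply $\prox_{g/m}(0)$. One could hope that a better sampler, perhaps using large values of $\lambda$, would make the nonsmooth term nearly free as well. An analysis of any one Markov chain cannot decide this.

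\subsection{Contribution}

We show that no such sampler exists. Let $f=m\norm x^2/2$. Theorem~\ref{thm:query} proves that every randomized adaptive algorithm with $\sqrt m\,W_2$ error at most $\varepsilon$ needs
\begin{equation}\label{eq:intro}
 \Omega\bigl(\min\{\Gamma/\varepsilon,\ \Gamma^{2/3}\}\bigr)
\end{equation}
proximal evaluations. The evaluations are exact, their parameters $\lambda$ are arbitrary, and computation between them is unrestricted. The dimension is polynomial in $\Gamma$. The bound also holds for estimating the mean of $\pi$, so the posterior mean is polynomially harder than the posterior mode in this model.

Ignoring $g$ gives error at most $\Gamma$, so $\delta=\varepsilon/\Gamma$ is the natural relative accuracy. By \eqref{eq:intro}, a guarantee that depends only on $\delta$ must be at least linear in $1/\delta$. This exponent is sharp for the number of iterations. If each iteration may evaluate the proximal map at polynomially many points, the optimal number $T(\delta)$ of iterations satisfies
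\[
 \frac{c}{\delta\log(1/\delta)}\le T(\delta)\le\frac{C\log(1/\delta)}{\delta};
\]
see Corollary~\ref{cor:sharp}. The upper bound is attained by a Moreau--Yosida Langevin scheme whose whole trajectory is computed by an accelerated method.

\paragraph{Proof strategy.}
We construct a convex set $Q$ whose distance $\ds_Q(w)$ from a Gaussian point $w$ is a prescribed number $r$, up to a very small error (Appendix~\ref{app:rigid}). We then penalize the convex constraint
\[
 \ds_Q(w)+\ip az\le r .
\]
Lowering $\ds_Q(w)$ is very unlikely under the Gaussian measure, so a sample behaves as if $\ip az\le0$ were imposed (Section~\ref{sec:lift}). The proximal map, however, can lower $\ds_Q(w)$ by $t$ at Euclidean distance $t$. It therefore sees only a quadratic penalty of curvature one, whatever the value of $\lambda$. Thus a sample solves a linearly constrained quadratic program, whereas a proximal evaluation solves a well-conditioned fixed-point equation. For a Gaussian constraint matrix, we show that even exact solutions of such equations reveal the kernel slowly (Section~\ref{sec:fixed}). For parallel algorithms we use a chain of constraints instead.

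\subsection{Related Work}

\paragraph{Upper bounds for nonsmooth targets.}
The class of targets, the oracle and the metric are those of \cite{XZ}, and we use the Moreau bias estimate of \cite{XZa}. For quadratic $f$, the samplers of Gopi, Lee and Liu \cite{GLL} and of Fan, Yuan and Chen \cite{FYC} use $\widetilde O(\Gamma^2)$ evaluations, with logarithmic dependence on dimension and accuracy. The composite samplers of \cite{LST,LC} have no dependence on $G$, but they assume a restricted Gaussian oracle, which samples from $e^{-g(x)-\norm{x-y}^2/(2\lambda)}$. Each of our hard targets is a single call to that oracle. Hence it cannot be implemented with polylogarithmically many proximal evaluations.

\paragraph{Lower bounds for sampling.}
The lower bounds of \cite{CdDLLN,ZS}, and the parallel lower bounds of \cite{Dogariu}, concern local oracles such as gradients. The proximal map is not local. For a Gaussian target it gives resolvents of the precision matrix, and polylogarithmically many resolvents suffice for sampling \cite{JLiu}. We know of no published lower bound that is polynomial in $\Gamma$ for the proximal oracle.

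\paragraph{Sources of the techniques.}
The set $Q$ is a variant of the random polytope that Nazarov \cite{Nazarov} used to study Gaussian surface area. Lower bounds of order $1/\varepsilon$ for linearly constrained optimization with matrix--vector products appear in \cite{OX}. Chains with flat regions were used against proximal oracles for sums of functions by Woodworth and Srebro \cite{WS}; here the algorithm has the proximal map of the entire potential. Section~\ref{sec:fixed} builds on the hidden Wishart method \cite{BHSW}, with a rectangular matrix as in \cite{Wu}. That method treats products with vectors already known to the algorithm, which an exact fixed point is not. Our upper bound combines smoothing in the manner of \cite{Nesterov}, parallel computation of Langevin paths \cite{SL,ACV}, and acceleration for the sum of a gradient and a monotone operator \cite{CLO}.

\section{Preliminaries}

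We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_*$ for the nuclear norm. The standard Gaussian measure on $\R^n$ is $\gamma_n$. For a subspace $\cZ$, $\Pi_\cZ$ is the orthogonal projector and $\Pi_\cZ^\perp=I-\Pi_\cZ$. The letters $c,C$ denote positive universal constants whose values may vary.

\subsection{Moreau regularization}

The Moreau envelope $g_\lambda$ is the minimum value in the definition of $\prox_{\lambda g}$. It is convex and satisfies $0\le g-g_\lambda\le\lambda G^2/2$. Its gradient $(I-\prox_{\lambda g})/\lambda$ is bounded by $G$ and is $\lambda^{-1}$-Lipschitz. For $\pi_\lambda\propto e^{-f-g_\lambda}$,
\begin{equation}\label{eq:bias}
 \sqrt m\,W_2(\pi_\lambda,\pi)\le\min\{G^2\lambda/4,\ G\sqrt\lambda\}.
\end{equation}
The first bound is \cite[Proposition~5.9]{XZa}. The second follows from Talagrand's inequality, since $\mathrm d\pi_\lambda/\mathrm d\pi\le e^{\lambda G^2/2}$.

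\subsection{Distances and projections}

For a nonempty closed convex set $K$, let $P_K$ be the projection, $\ds_K$ the distance function, and $K^t=\{\ds_K\le t\}$ for $t\ge0$. We use four elementary facts.
\begin{enumerate}
\item[(P1)] $\ds_{K^t}=(\ds_K-t)_+$.
\item[(P2)] If $w\notin K$, then $\nu=\nabla\ds_K(w)$ exists and is a unit vector. For $t\ge0$, $\ds_K(w+t\nu)=\ds_K(w)+t$, and $w$ is the projection of $w+t\nu$ onto $K^{\ds_K(w)}$.
\item[(P3)] $\norm{P_K(tw)}$ is nondecreasing in $t>0$. Indeed, $P_K(tw)$ minimizes $\norm x^2/(2t)-\ip wx$ over $K$, and one adds the optimality inequalities for two values of $t$.
\item[(P4)] If $g=a\,\ds_K-\ip b\cdot$ with $a>0$, then $\prox_{\lambda g}(y)$ is obtained by moving $y'=y+\lambda b$ a distance $\min\{\lambda a,\ds_K(y')\}$ towards $P_K(y')$.
\end{enumerate}

\subsection{Concentration}

Marginals of log-concave functions are log-concave, by Pr\'ekopa's theorem. If $V$ is $1$-strongly convex on $\R^k$ with minimizer $\bar z$, and $z$ has density proportional to $e^{-V}$, then
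\begin{equation}\label{eq:mode}
 \E\norm{z-\bar z}^2\le\E\ip{\nabla V(z)}{z-\bar z}=k .
\end{equation}
A $1$-Lipschitz function on the unit sphere of $\R^k$ deviates from its mean by $t$ with probability at most $Ce^{-ckt^2}$. The group $SO(k)$ with the Frobenius metric has Ricci curvature $(k-2)/4$ \cite[Appendix~F]{AGZ}. Suppose that the Hessian of $\Psi\colon SO(k)\to\R$ is at most $a<(k-2)/4$. The Bakry--\'Emery criterion \cite{BGL} then gives, under the probability measure proportional to $e^\Psi$,
\begin{equation}\label{eq:BE}
 \operatorname{Var}\phi\le\frac{\operatorname{Lip}(\phi)^2}{(k-2)/4-a}.
\end{equation}

\section{The Complexity of Proximal Sampling}

We first fix the class of targets and the model of computation, and then state the results.

\subsection{Problem formulation and assumptions}

\begin{assumption}[Smooth component]\label{ass:f}
The function $f$ is $C^2$, satisfies $mI\preceq\nabla^2f\preceq\kappa mI$, and is minimized at the origin.
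\end{assumption}

\begin{assumption}[Nonsmooth component]\label{ass:g}
The function $g$ is finite, convex and $G$-Lipschitz on $\R^d$.
\end{assumption}

Let $\mathcal C(d,m,G)$ be the subclass of targets with $f=m\norm x^2/2$. The lower bounds are proved on this subclass.

A \emph{query} asks for one of $\nabla f(y)$, $g(y)$ and $\prox_{\lambda g}(y)$, at any $y\in\R^d$ and $\lambda>0$. The answer is exact. An algorithm chooses its queries and its output $\widehat X$ as Borel functions of a random seed and of earlier answers. It uses $T$ \emph{rounds} with \emph{batch size} $N$ if its queries form $T$ groups of size at most $N$, each chosen from the answers to earlier groups.

We call an algorithm \emph{$\varepsilon$-accurate} if, for every $\pi\in\mathcal C(d,m,G)$, at least one of the following holds:
\begin{equation}\label{eq:accurate}
\begin{gathered}
 \sqrt m\,W_2(\mathcal L(\widehat X),\pi)\le\varepsilon,\qquad
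 \mathrm{TV}(\mathcal L(\widehat X),\pi)\le\tfrac12,\\
 \Pp\bigl(\sqrt m\,\norm{\widehat X-\E_\pi X}\le\varepsilon\bigr)\ge\tfrac12 .
\end{gathered}
\end{equation}
A lower bound for $\varepsilon$-accurate algorithms applies to each of these three tasks.

\subsection{Main results}

The first theorem counts queries. The next two count rounds.

\begin{theorem}[Query lower bound]\label{thm:query}
There are universal constants $c,C>0$ with the following property. Let $\Gamma=G/\sqrt m\ge1$, $\varepsilon>0$ and $d\ge C\Gamma^{21}$. If an $\varepsilon$-accurate algorithm makes at most $T$ queries, then
\[
 T+1\ge c\min\{\Gamma/\varepsilon,\ \Gamma^{2/3}\}.
\]
\end{theorem}

\begin{theorem}[Round lower bound]\label{thm:round}
In the setting of Theorem~\ref{thm:query}, suppose that an $\varepsilon$-accurate algorithm uses $T$ rounds with batch size $N\le e^\Gamma$. Then
\[
 T+1\ge\frac{cJ_*}{\log(e+J_*)},\qquad
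 J_*:=\min\Bigl\{\frac\Gamma\varepsilon,\ \Bigl(\frac{\Gamma^2}{\log(eN\Gamma)}\Bigr)^{1/5}\Bigr\}.
\]
\end{theorem}

\begin{theorem}[Round upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, for every $\varepsilon>0$ there is an algorithm with $\sqrt m\,W_2(\mathcal L(\widehat X),\pi)\le\varepsilon$ that uses
\[
 T\le C\Bigl(\sqrt\kappa+\frac{\Gamma}{\max\{\varepsilon,\sqrt\varepsilon\}}\Bigr)
 \log\Bigl(e+\kappa+\frac{\Gamma+(\kappa-1)\sqrt d}{\varepsilon}\Bigr)
\]
rounds. Its batch size and its arithmetic cost are polynomial in $d$, $\kappa$, $\Gamma$ and $1/\varepsilon$.
\end{theorem}

Let $T(\delta)$ be the least number of rounds in which $W_2(\mathcal L(\widehat X),\pi)\le\delta G/m$ can be guaranteed on every class $\mathcal C(d,m,G)$ with $\Gamma\ge1$. The batch size is required to be polynomial in $d$ and $\Gamma$, and the polynomial may depend on $\delta$.

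\begin{corollary}[The optimal accuracy exponent]\label{cor:sharp}
For all $\delta$ below a universal constant,
\[
 \frac{c}{\delta\log(1/\delta)}\le T(\delta)\le\frac{C\log(1/\delta)}{\delta}.
\]
\end{corollary}
\begin{proof}
Take $\varepsilon=\delta\Gamma$. The upper bound is Theorem~\ref{thm:upper} with $\kappa=1$. For the lower bound, take $d=\lceil C\Gamma^{21}\rceil$ and let $\Gamma$ be large. Then $N$ is polynomial in $\Gamma$, so $N\le e^\Gamma$ and $J_*=1/\delta$ in Theorem~\ref{thm:round}.
\end{proof}

\begin{remark}[Parameter ranges]
The linear term of Theorem~\ref{thm:query} is the smaller one for $\varepsilon\ge\Gamma^{1/3}$. In the range $\varepsilon\le1$ of \cite{XZ}, the bound is $\Omega((G^2/m)^{1/3})$. Some saturation is necessary, because at fixed $\Gamma$ the cost is polylogarithmic in $1/\varepsilon$ \cite{GLL,FYC}. We have not optimized the exponent $21$.
\end{remark}

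\section{Proof of the Main Results}

Rescaling $x$ by $\sqrt m$ preserves the query model and \eqref{eq:accurate}. We therefore take $m=1$ and $G=\Gamma$ throughout. A hard target extends to any larger dimension by adding coordinates on which $g$ does not depend.

\subsection{The two main estimates}

Given $r$ and $\Gamma$, call a closed convex set $Q\subset\R^n$ containing the origin \emph{rigid} if
\begin{equation}\label{eq:rigid}
 \gamma_n\{w:\ds_Q(w)\le r,\ \norm w\le\sqrt n+2\}\ge\frac12,
 \qquad
 \int e^{\Gamma(r-\ds_Q)_+}\dd\gamma_n\le2 .
\end{equation}

\begin{lemma}[Rigid polyhedra]\label{lem:rigid}
There are universal constants $c,C_0,C_1$ with the following property. Let $\Gamma\ge1$, let $\theta\ge C_1\Gamma^2$ be an integer, and let $n=\theta^{10}$ and $2\le r\le\theta$. There is a random polyhedron $Q\subset\R^n$ containing the origin such that:
\begin{enumerate}
\item[(a)] for each fixed $w$ with $|\norm w-\sqrt n|\le\theta$,
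\[
 \Pp\bigl(r-C_0\theta^{-1/2}\le\ds_Q(w)\le r\bigr)\ge1-e^{-c\sqrt\theta};
\]
\item[(b)] $Q$ is rigid with probability at least $1-e^{-c\sqrt\theta}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:rigid}.

For the second estimate, fix $\omega=10^{-4}$ and $k\ge4$. Let $B\in\R^{(k-2)\times k}$ be a matrix of independent $N(0,1/k)$ entries, conditioned on $\norm B\le9$. For $u=(z,p)\in\R^k\times\R^{k-2}$, put
\[
 S_Bu:=(B^\top p,\ Bz).
\]
Let $(F_y)_{y\in\R^d}$ be a known family of $\omega$-Lipschitz maps of $\R^k\times\R^{k-2}$ to itself, with $F_y(s)$ continuous in $y$. A \emph{fixed-point query} at $y$ returns $(u,S_Bu)$, where $u$ is the unique solution of
\begin{equation}\label{eq:fp}
 u=F_y(S_Bu).
\end{equation}

\begin{proposition}[Fixed points reveal the kernel slowly]\label{prop:kernel}
If a randomized algorithm makes at most $T$ fixed-point queries and outputs $\widehat z\in\R^k$, then, with $0/0=0$,
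\[
 \E\,\frac{\norm{\Pi_{\ker B}\widehat z}^2}{\norm{\widehat z}^2}\le\frac{C(T+1)}k .
\]
\end{proposition}
The proof is in Section~\ref{sec:fixed}.

\subsection{From a quadratic program to a target}\label{sec:lift}

Write $x=(z,w_1,\dots,w_J)\in\R^k\times(\R^n)^J$. In the next statement, \eqref{eq:kkt} says that $z^*$ is the projection of $b$ onto $\{Az\le\tau\mathbf 1\}$, with multiplier $p^*$.

\begin{proposition}[A sample solves the program]\label{prop:lift}
Let $A\in\R^{J\times k}$ satisfy $\norm A\le1$, and let $\tau\ge0$. Suppose that
\begin{equation}\label{eq:kkt}
 Az^*=\tau\mathbf 1,\quad b=z^*+A^\top p^*,\quad p^*\ge0,\quad
 \norm{p^*}\le\Gamma/4,\quad\norm b\le\Gamma/2 .
\end{equation}
Let $Q_1,\dots,Q_J$ be rigid. Let $K$ be a closed convex set on which
\begin{equation}\label{eq:link}
 \ds_{Q_j}(w_j)+(Az)_j\le r+\tau,\qquad 1\le j\le J,
\end{equation}
and which contains every $(z^*,w)$ with $\ds_{Q_j}(w_j)\le r$ and $\norm{w_j}\le\sqrt n+2$ for all $j$. Then
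\begin{equation}\label{eq:g}
 g(x):=\frac\Gamma2\,\ds_K(x)-\ip bz
\end{equation}
is convex and $\Gamma$-Lipschitz. On this target, the $z$-component $\widehat z$ of the output of any $\varepsilon$-accurate algorithm satisfies
\begin{equation}\label{eq:solve}
 \Pp\bigl(\norm{\widehat z-z^*}\le5(\varepsilon+\sqrt{k+J})\bigr)\ge\tfrac14 .
\end{equation}
\end{proposition}

\begin{proof}
The first assertion is immediate. The $z$-marginal of $\pi$ is proportional to $e^{-V}$, where
\[
 V(z)=\tfrac12\norm z^2-\ip bz-\log\int e^{-\Gamma\ds_K(z,w)/2}\dd\gamma_{nJ}(w).
\]
By Pr\'ekopa's theorem, $V$ is $1$-strongly convex. Put $v^*=\frac12\norm{z^*}^2-\ip b{z^*}$. The first condition in \eqref{eq:rigid} gives $V(z^*)\le v^*+J\log2$.

For a lower bound, consider
\[
 \sum_jp_j^*\bigl(\ds_{Q_j}(w_j)-r\bigr)+\ip{p^*}{A(z-z^*)}.
\]
This function is nonpositive on $K$, and its Lipschitz constant is at most $\sqrt2\norm{p^*}\le\Gamma/2$. It is therefore at most $\Gamma\ds_K/2$ everywhere. Since $0\le p_j^*\le\Gamma$, the second condition in \eqref{eq:rigid} and \eqref{eq:kkt} give
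\[
 V(z)\ge\tfrac12\norm z^2-\ip bz+\ip{b-z^*}{z-z^*}-J\log2
 =v^*+\tfrac12\norm{z-z^*}^2-J\log2 .
\]
The minimizer of $V$ thus lies within $\sqrt{3J}$ of $z^*$. By \eqref{eq:mode},
\[
 \E_\pi\norm{z-z^*}^2\le\sigma^2:=2k+6J .
\]
In the three cases of \eqref{eq:accurate}, the triangle and Markov inequalities give $\norm{\widehat z-z^*}\le2(\varepsilon+\sigma)$ with probability at least $3/4$, $1/4$ and $1/2$, respectively. This implies \eqref{eq:solve}.
\end{proof}

By (P4), once $b$ is known, every query about \eqref{eq:g} can be answered with one projection onto $K$.

\subsection{Proof of the query lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
For a small universal constant $c_0$, set
\[
 k=\bigl\lfloor c_0\min\{\Gamma/\varepsilon,\Gamma^{2/3}\}\bigr\rfloor,\quad
 J=2(k-2),\quad s=\frac{\omega\Gamma}{32k},\quad r=4s,\quad b=s\sqrt k\,e_1 .
\]
We may assume that $k$ exceeds any given universal constant, since otherwise the theorem holds after decreasing $c$. We have $s\ge\omega\max\{\varepsilon,\Gamma^{1/3}\}/(32c_0)$ and $k+J\le3\Gamma^{2/3}$. So for small $c_0$,
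\begin{equation}\label{eq:radius}
 5(\varepsilon+\sqrt{k+J})\le s/4,\qquad 2\le r\le\Gamma,\qquad\norm b\le\Gamma/2 .
\end{equation}

\emph{The targets.}
Fix one rigid set $Q$ from Lemma~\ref{lem:rigid}, with $\theta=\lceil C_1\Gamma^2\rceil$. Draw $B$ as in Proposition~\ref{prop:kernel}, and put
\[
 A=\frac\omega2\begin{pmatrix}B\\-B\end{pmatrix},\qquad
 K=\{x:\ \norm z\le r,\ \ \ds_Q(w_j)+(Az)_j\le r\ \text{ for all }j\}.
\]
Then $\norm A\le1$, and the dimension is $k+Jn\le C\Gamma^{21}$. For every $B$, formula \eqref{eq:g} defines a target in the class.

\emph{A projection is a fixed-point query.}
Let $y=(z^0,w^0)$ and $\beta_j=\ds_Q(w_j^0)-r$. For $\norm z\le r$ we have $r-(Az)_j\ge0$, so the slice of $K$ at $z$ is $\prod_jQ^{r-(Az)_j}$. By (P1), the $z$-component of $P_K(y)$ minimizes
\[
 \tfrac12\norm{z-z^0}^2+\tfrac12\norm{(\beta+Az)_+}^2
\]
over the ball of radius $r$. Let $P_r$ be the projection onto this ball. The optimality condition is $z=P_r(z^0-A^\top(\beta+Az)_+)$. Split $\beta$ into halves $(\beta',\beta'')$. The condition becomes \eqref{eq:fp} with
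\[
 F_y(s_1,s_2)=\Bigl(P_r\bigl(z^0-\tfrac\omega2s_1\bigr),\
 \bigl(\beta'+\tfrac\omega2s_2\bigr)_+-\bigl(\beta''-\tfrac\omega2s_2\bigr)_+\Bigr).
\]
This map is $\omega$-Lipschitz, continuous in $y$, and independent of $B$. The other components of $P_K(y)$ are the projections of $w_j^0$ onto $Q^{r-(Az)_j}$, which are determined by $Bz$. Hence Proposition~\ref{prop:kernel} applies to the $z$-component $\widehat z$ of the output.

\emph{An accurate output is close to the kernel.}
Put $z^*=\Pi_{\ker B}b$, $\bar p=\frac2\omega(BB^\top)^{-1}Bb$ and $p^*=(\bar p_+,\bar p_-)$. Then $Az^*=0$, $b=z^*+A^\top p^*$ and $\norm{p^*}=\norm{\bar p}$.

Before conditioning on $\norm B\le9$, the kernel is a uniformly random plane. Thus $\norm{z^*}^2/(s^2k)$ has law $\mathrm{Beta}(1,(k-2)/2)$, and each of the events $\norm{z^*}<s/2$ and $\norm{z^*}>4s$ has probability at most $1/8$. The mean of an inverse Wishart matrix gives $\E(BB^\top)^{-1}=kI$. By rotation invariance,
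\[
 \E\norm{\bar p}^2=\frac4{\omega^2}\,\frac{\norm b^2}k\,\E\tr(BB^\top)^{-1}
 \le\Bigl(\frac{2sk}\omega\Bigr)^2=\Bigl(\frac\Gamma{16}\Bigr)^2 .
\]
So $\norm{p^*}>\Gamma/4$ has probability at most $1/16$. The conditioning removes probability at most $e^{-ck}$. With probability at least $1/2$, therefore, $s/2\le\norm{z^*}\le r$ and Proposition~\ref{prop:lift} applies with $\tau=0$.

By \eqref{eq:solve} and \eqref{eq:radius}, with probability at least $1/8$ we have $z^*\ne0$ and $\norm{\widehat z-z^*}\le\norm{z^*}/2$. On this event $\norm{\Pi_{\ker B}\widehat z}\ge\norm{\widehat z}/3>0$. Proposition~\ref{prop:kernel} gives $1/72\le C(T+1)/k$, as required.
\end{proof}

\subsection{Proof of the round lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $C_2\ge C_1$ be a large universal constant, and then let $c_0$ be small. Set
\[
 J=\lfloor c_0J_*\rfloor,\quad k=\lceil C_2J^3\log(eN\Gamma)\rceil,\quad
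 r=\frac\Gamma{8J},\quad s=\frac r{J^{3/2}},\quad\tau=\frac s2,\quad
 \theta=\lceil C_2\Gamma^2\rceil .
\]
We may again assume that $J$ is large. The definition of $J_*$ gives $\varepsilon\le8c_0r$ and $k\le CC_2c_0^5r^2$. For small $c_0$, therefore,
\begin{equation}\label{eq:radius2}
 5(\varepsilon+\sqrt{k+J})\le r/10,\qquad 2\le r<\theta-3 .
\end{equation}

\emph{The targets.}
Let $u_1,\dots,u_{J+1}$ be a uniformly random orthonormal system in $\R^k$. Independently, draw independent polyhedra $Q_1,\dots,Q_J$ from Lemma~\ref{lem:rigid}. Let $A$ have rows $a_i=(u_i-u_{i+1})/2$, so that $\norm A\le1$. Define $K$ by the constraints \eqref{eq:link}, together with
\begin{equation}\label{eq:shield}
 \norm z^2\le r^2,\qquad \norm z^2+\norm{w_i}^2\le(\sqrt n+3)^2\quad(1\le i\le J).
\end{equation}
The dimension is at most $C\Gamma^{21}$. With $z_i^*=s(J+2-i)$, put
\[
 z^*=\sum_{i=1}^{J+1}z_i^*u_i,\qquad p_i^*=2\sum_{l>i}z_l^*,\qquad
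 b=\Bigl(\sum_{i=1}^{J+1}z_i^*\Bigr)u_1 .
\]
Then $Az^*=\tau\mathbf 1$ and $b=z^*+A^\top p^*$. Also $\norm{z^*}\le r$, $\norm{p^*}\le2sJ^{5/2}=\Gamma/4$ and $\norm b\le sJ^2\le\Gamma/2$. Since $r^2\le2\sqrt n$, the point $(z^*,w)$ satisfies \eqref{eq:shield} whenever all $\norm{w_i}\le\sqrt n+2$. All the $Q_i$ are rigid with probability at least $0.99$. Proposition~\ref{prop:lift} and \eqref{eq:radius2} give
\begin{equation}\label{eq:success}
 \Pp(\norm{\widehat z-z^*}\le r/10)\ge1/5 .
\end{equation}

\emph{One projection reveals few constraints.}
Let $\mathcal F_j$ be generated by the seed, $u_1,\dots,u_j$ and $Q_1,\dots,Q_{j-1}$. Let $K_j$ be defined by \eqref{eq:shield} and the first $j$ constraints in \eqref{eq:link}; it is determined by $\mathcal F_{j+1}$. Put $\ell=\lceil\log_2(4J^{3/2})\rceil$. We claim that, for $j+\ell\le J$ and every $\mathcal F_j$-measurable point $y=(z^0,w^0)$,
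\begin{equation}\label{eq:chain}
 \Pp\bigl(P_K(y)\ne P_{K_{j+\ell-1}}(y)\bigr)\le CJ\bigl(e^{-ck/J^3}+e^{-c\sqrt\theta}\bigr).
\end{equation}

Let $z^\perp$ be the component of $z^0$ orthogonal to $u_1,\dots,u_j$. Let $\bar w_i$ be the point of norm $\sqrt n+\theta$ on the ray through $w_i^0$, using a fixed ray if $w_i^0=0$. By concentration on the sphere and Lemma~\ref{lem:rigid}(a), outside an event of the probability in \eqref{eq:chain},
\begin{equation}\label{eq:typical}
 |\ip{u_i}{z^0}|\le\frac{\norm{z^\perp}}{8J^{3/2}}\quad(i>j),\qquad
 \ds_{Q_i}(\bar w_i)\le r\quad(i\ge j).
\end{equation}
Assume \eqref{eq:typical} and write $P_K(y)=(z,w)$. The origin is strictly feasible, so Lagrange multipliers exist. Let $p_i$ be those of \eqref{eq:link}, and let $\mu_0/2,\mu_1/2,\dots,\mu_J/2$ be those of \eqref{eq:shield}. Put $\vartheta=(1+\sum_{i\ge0}\mu_i)^{-1}$ and $\vartheta_i=(1+\mu_i)^{-1}$. Then $\vartheta\le\vartheta_i$, and
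\begin{equation}\label{eq:stationary}
 z=\vartheta z^0-\sum_iq_ia_i,\qquad
 \vartheta_iw_i^0=w_i+\vartheta_ip_i\nu_i,
\end{equation}
where $q_i:=\vartheta p_i$ and $\nu_i\in\partial\ds_{Q_i}(w_i)$.

Suppose that $i\ge j$ and $p_i>0$. Then $t:=\ds_{Q_i}(w_i)=r+\tau-\ip{a_i}z$ is positive. By (P2), $w_i$ is the projection of $\vartheta_iw_i^0$ onto $Q_i^t$. By \eqref{eq:typical}, the projection of $\bar w_i$ onto the same set has norm at least $\sqrt n+\theta-r>\sqrt n+3\ge\norm{w_i}$. So (P3) places $\vartheta_iw_i^0$ on the segment from $0$ to $\bar w_i$. Convexity and (P2) now give
\[
 r\ge\ds_{Q_i}(\vartheta_iw_i^0)=t+\vartheta_ip_i\ge t+q_i .
\]
We have shown that
\begin{equation}\label{eq:q}
 q_i\le(\ip{a_i}z-\tau)_+\le r,\qquad i\ge j .
\end{equation}

By \eqref{eq:typical}, the component of $z^0$ orthogonal to all the $u_i$ has norm at least $\norm{z^\perp}/2$. Since $\norm z\le r$, \eqref{eq:stationary} gives $\vartheta\norm{z^\perp}\le2r$. Hence $|\vartheta\ip{a_i}{z^0}|\le s/4=\tau/2$ for $i>j$. Neighbouring rows of $A$ have inner product $-1/4$, and other distinct rows are orthogonal. With $q_{J+1}=0$, \eqref{eq:stationary} and \eqref{eq:q} yield
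\[
 q_i\le\Bigl(\frac{q_{i-1}+q_{i+1}}4-\frac\tau2\Bigr)_+,\qquad i>j .
\]
Thus $m_i=\max_{l\ge i}q_l$ satisfies $m_j\le r$ and $m_i\le(m_{i-1}/2-\tau/2)_+$ for $i>j$. Since $2^{-\ell}r\le\tau/2$, we get $m_{j+\ell}=0$. So $(z,w)$ satisfies the optimality conditions for projection onto $K_{j+\ell-1}$. This proves \eqref{eq:chain}.

\emph{Conclusion.}
Suppose that $j:=T\ell+1\le J/2$. Run the algorithm with round $t$ answered by projections onto $K_{t\ell}$. Since $b$ is $\mathcal F_1$-measurable, the points projected in round $t$ are $\mathcal F_{(t-1)\ell+1}$-measurable, and the output is $\mathcal F_j$-measurable. By \eqref{eq:chain}, this run differs from the true run with probability at most
\[
 CJ^2N\bigl(e^{-ck/J^3}+e^{-c\sqrt\theta}\bigr)\le1/100 .
\]
Here we used $J\le\Gamma$, $N\le e^\Gamma$ and the choice of a large $C_2$.

Given $\mathcal F_j$, the vector $\sum_{i>j}z_i^*u_i$ is uniform on a sphere of radius at least $r/5$ in dimension $k-j$. A ball of radius $r/10$ covers a fraction at most $Ce^{-ck}\le1/100$ of this sphere. The probability in \eqref{eq:success} is then at most $1/50$, a contradiction. Hence $T\ell+1>J/2$.
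\end{proof}

\subsection{Proof of the round upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\lambda=\max\{\varepsilon,\varepsilon^2/16\}/\Gamma^2$, $U=f+g_\lambda$ and $L=\kappa+\lambda^{-1}$. By \eqref{eq:bias}, $W_2(\pi_\lambda,\pi)\le\varepsilon/4$.

\emph{A Langevin trajectory.}
Let $Y$ be the stationary solution of $\mathrm dY_t=-\nabla U(Y_t)\dd t+\sqrt2\dd W_t$. Put $\xi_i=\sqrt2(W_{ih}-W_{(i-1)h})$, and define
\begin{equation}\label{eq:implicit}
 X_0=0,\qquad X_i=X_{i-1}-h\nabla U(X_i)+\xi_i,\qquad 1\le i\le N .
\end{equation}
The minimizer of $U$ has norm at most $\Gamma$, so $\norm{Y_0}_{L^2}\le\Gamma+\sqrt d$ by \eqref{eq:mode}. Also $\E\norm{\nabla U(Y_t)}^2\le Ld$. For $hL\le1$ and $|t-t'|\le h$, this gives $\norm{Y_t-Y_{t'}}_{L^2}\le3\sqrt{hd}$. The error $e_i=X_i-Y_{ih}$ satisfies
\[
 e_i+h\bigl(\nabla U(X_i)-\nabla U(Y_{ih})\bigr)
 =e_{i-1}+\int_{(i-1)h}^{ih}\bigl(\nabla U(Y_t)-\nabla U(Y_{ih})\bigr)\dd t .
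\]
By strong convexity, the left side has norm at least $(1+h)\norm{e_i}$. Therefore
\[
 \norm{e_i}_{L^2}\le(1+h)^{-i}(\Gamma+\sqrt d)+3L\sqrt{hd}.
\]
Take $h=\min\{1/L,\varepsilon^2/(576L^2d)\}$. Let $N$ be the least positive even integer with $(1+h)^{-N/2}(\Gamma+\sqrt d)\le\varepsilon/8$. Then $\norm{e_i}_{L^2}\le\varepsilon/4$ for $i>N/2$, and $\norm{X_i}_{L^2}\le2(\Gamma+\sqrt d)+\varepsilon$ for all $i$.

\emph{Computing the trajectory.}
For $x\in(\R^d)^N$, with $x_0=0$, define
\[
 \Phi(x)=\sum_{i=1}^N\bigl(U(x_i)-\tfrac12\norm{x_i}^2\bigr),\qquad
 M(x)_i=\frac{x_i-x_{i-1}-\xi_i}h+x_i .
\]
Equation \eqref{eq:implicit} reads $\nabla\Phi(X)+M(X)=0$. The function $\Phi$ is convex with $L$-Lipschitz gradient. The affine map $M$ is $1$-strongly monotone, because $\sum_i\ip{x_i-x_{i-1}}{x_i}\ge0$.

Let $\alpha=L^{-1/2}$, let $x^0=z^0$ be the zero of $M$, and iterate
\begin{gather*}
 y^t=(1-\alpha)x^t+\alpha z^t,\qquad
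 M(z^{t+1})+\alpha^{-1}(z^{t+1}-z^t)=-\nabla\Phi(y^t),\\
 x^{t+1}=(1-\alpha)x^t+\alpha z^{t+1}.
\end{gather*}
An iteration takes one round of $2N$ queries and the solution of a known bidiagonal linear system.

Let $D(x)=\Phi(x)-\Phi(X)-\ip{\nabla\Phi(X)}{x-X}\ge0$. Smoothness at $y^t$, convexity and $L\alpha^2=1$ give
\[
 D(x^{t+1})\le(1-\alpha)D(x^t)+\alpha\ip{\nabla D(y^t)}{z^{t+1}-X}+\tfrac12\norm{z^{t+1}-z^t}^2 .
\]
Substitute $\nabla D(y^t)=M(X)-M(z^{t+1})-\alpha^{-1}(z^{t+1}-z^t)$ and use strong monotonicity. With $\mathcal E_t=D(x^t)+(\frac12+\alpha)\norm{z^t-X}^2$, we obtain
\[
 \mathcal E_{t+1}\le(1-\alpha)D(x^t)+\tfrac12\norm{z^t-X}^2\le(1-\alpha/2)\mathcal E_t .
\]
Strong monotonicity also gives $\norm{z^0-X}\le\norm{\nabla\Phi(X)}$, and $\norm{\nabla\Phi(X)_i}\le\Gamma+(\kappa-1)\norm{X_i}$. Hence $\E\mathcal E_0\le2LNH^2$, where $H=\Gamma+(\kappa-1)(2\Gamma+2\sqrt d+\varepsilon)$.

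Output $z_I^T$, with $I$ uniform on $\{N/2+1,\dots,N\}$. Then
\[
 \E\norm{z_I^T-X_I}^2\le\frac4N\E\mathcal E_T\le8LH^2(1-\alpha/2)^T .
\]
This is at most $\varepsilon^2/4$ once $T\ge2\sqrt L\log(e+32LH^2/\varepsilon^2)$, which has the stated order. Since $Y_{Ih}\sim\pi_\lambda$, the total error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$.
\end{proof}

\section{Fixed-Point Query Estimates}\label{sec:fixed}

This section proves Proposition~\ref{prop:kernel}. The solution of \eqref{eq:fp} depends on all of $B$, so the unobserved block is no longer Gaussian after a query. We compute its law and show that it remains well spread under rotations. We may assume that $k$ is large and that $T+1\le c_1k$ for a small universal constant $c_1$, since otherwise the bound is trivial. We condition on the seed of the algorithm.

\subsection{A perturbed run}

Fix $\eta>0$. We answer each query with error $O(\eta)$ and reveal a few additional products. Their number does not depend on $\eta$.

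We maintain subspaces $\cZ\subset\R^k$ and $\cP\subset\R^{k-2}$, initially zero, such that $B\Pi_\cZ$ and $\Pi_\cP B$ have been revealed. For the $t$th query $y$, let $F$ be the convolution of $F_y$ with a smooth probability density supported in the ball of radius $\eta$. Then perform the following steps.
\begin{enumerate}
\item[(i)] Put $S_B'(z,p)=(B^\top p,B\Pi_\cZ z)$. Draw $\xi'$ uniformly from the ball of radius $\eta$, and solve $u'=F(S_B'u')+\xi'$. Reveal $u'=(z',p')$ and $B^\top p'$, and add $p'$ to $\cP$. This also determines $\xi'$.
\item[(ii)] Put $\zeta=\norm{\Pi_\cZ^\perp z'}$, which is positive almost surely. Draw $\xi$ uniformly from the ball of radius $\min\{\eta,\omega\zeta\}$, and solve $u=F(S_Bu)+\xi'+\xi$. Reveal $u=(z,p)$ and $S_Bu$, and return them to the algorithm. Add $z$ to $\cZ$ and $p$ to $\cP$.
\item[(iii)] Reveal $B^\top Bz$ and add $Bz$ to $\cP$.
\end{enumerate}
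The vector $u$ is within $3\eta$ of the exact solution of \eqref{eq:fp}. After the algorithm outputs $\widehat z$, perform the three steps once more with the constant map $F=(\widehat z,0)$. Call the resulting $z$-component $z_\eta$.

Let $\cZ_t,\cP_t$ be the subspaces after query $t$. Then
\begin{equation}\label{eq:spaces}
 \dim\cZ_t\le t,\qquad\dim\cP_t\le3t,\qquad B\cZ_t\subset\cP_t .
\end{equation}
Subtracting the equations in (i) and (ii) gives $\norm{u-u'}\le9\omega\norm{u-u'}+10\omega\zeta$, so $\norm{u-u'}\le11\omega\zeta$. Let $b_t'$ and $b_t$ be the unit vectors in the directions of $\Pi_{\cZ_{t-1}}^\perp z'$ and $\Pi_{\cZ_{t-1}}^\perp z$. Both are well defined, $b_1,\dots,b_t$ is an orthonormal basis of $\cZ_t$, and
\begin{equation}\label{eq:predict}
 \norm{b_t-b_t'}\le22\omega .
\end{equation}
Thus step (i) predicts the new direction before $B$ is applied to it.

\subsection{The conditional law of the hidden block}

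After any step, write $B=B_0+X$ with $X=\Pi_\cP^\perp B\Pi_\cZ^\perp$. The matrix $B_0$ is determined by the history, that is, by everything revealed so far.

\begin{lemma}[Conditional density]\label{lem:posterior}
Given the history, $X$ has a density on the space of linear maps $\cZ^\perp\to\cP^\perp$ proportional to
\begin{equation}\label{eq:posterior}
 \exp\bigl\{-\tfrac k2\norm X_F^2+\Psi(B_0+X)\bigr\}\,\mathbf 1\{\norm{B_0+X}\le9\}.
\end{equation}
Here $\Psi(B)$ is a sum of at most $2(T+1)$ terms $\log\det(I-H\widetilde S_B)$. In each term, $H$ is a known matrix with $\norm H\le\omega$, and $\widetilde S_B$ is one of the maps $S_B$, $S_B'$ used earlier.
\end{lemma}

\begin{proof}
Initially $\Psi=0$. Consider step (ii). For fixed $B$, the map $u\mapsto u-F(S_Bu)$ is a diffeomorphism, because $9\omega<1$. If $\nu$ is the density of $\xi$, the joint density of $(X,u)$ is proportional to \eqref{eq:posterior} times
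\[
 \nu\bigl(u-F(S_Bu)-\xi'\bigr)\,\det\bigl(I-DF(S_Bu)\,S_B\bigr).
\]
For fixed $u$, split $X$ orthogonally into the part revealed in this step and the new hidden block. The vector $S_Bu$ does not depend on the new hidden block. Neither, therefore, do the first factor and $H=DF(S_Bu)$. The conditional density of the new block has the form \eqref{eq:posterior} with one more term in $\Psi$. Step (i) is identical, with $S_B'$ in place of $S_B$. Step (iii) conditions on known linear functionals of $X$ and adds no term.
\end{proof}

The map $E\mapsto\widetilde S_E$ is linear, with $\norm{\widetilde S_E}_F\le\sqrt2\norm E_F$ and $\norm{\widetilde S_E}_*\le2\norm E_*$. On the convex set $\{\norm B\le9\}$, we also have $\norm{(I-H\widetilde S_B)^{-1}}\le2$. Differentiating $\log\det$ along a curve in this set shows that each term $\psi$ of $\Psi$ satisfies
\begin{equation}\label{eq:logdet}
 |\dot\psi|\le4\omega\norm{\dot B}_*,\qquad
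 |\ddot\psi|\le4\omega\norm{\ddot B}_*+8\omega^2\norm{\dot B}_F^2 .
\end{equation}

Let $\cN\subset\cZ^\perp$ be a subspace determined by the history. For $R\in SO(\cN)$, extended by the identity, put $B^R=B_0+XR$. The event
\[
 \mathcal A=\{\norm X\le3,\ \norm{B_0}\le6,\ \norm X_F^2\ge k/4\}
\]
is invariant under these rotations, and $\norm{B^R}\le9$ on it. The Gaussian factor in \eqref{eq:posterior} is invariant too. Averaging over Haar measure gives, for nonnegative $\phi$,
\begin{equation}\label{eq:average}
 \E[\mathbf 1_{\mathcal A}\phi(B)\mid\text{history}]
 =\E\Bigl[\mathbf 1_{\mathcal A}\int\phi(B^R)\,\nu_B(\mathrm dR)\Bigm|\text{history}\Bigr],
\end{equation}
where $\nu_B$ is the probability measure proportional to $e^{\Psi(B^R)}\dd R$.

At every step, $\mathcal A$ contains the event
\[
 \mathcal A_0=\{\norm B\le3,\ \norm B_F^2\ge k/2\}.
\]
Indeed, on $\mathcal A_0$ we have $\norm{B_0}_F^2\le9(\dim\cZ+\dim\cP)\le k/4$. The standard bounds for Gaussian matrices give $\Pp(\mathcal A_0^c)\le Ce^{-ck}$.

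\subsection{Proof of the kernel estimate}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Put $h_t=\Pi_{\cP_{t-1}}^\perp Bb_t$.

\emph{Each $h_t$ is long.}
Consider the moment after step (i) of query $t$, when $b_t'$ is known. Take $\cN=\cZ^\perp$ and work on $\mathcal A$. Any two unit vectors in $\cN$ are related by a plane rotation $O$, and $\norm{B^{OR}-B^R}_*\le3\norm{O-I}_*\le12$. By \eqref{eq:logdet}, $|\Psi(B^{OR})-\Psi(B^R)|\le T+1$. Under $\nu_B$, the vector $Rb_t'$ thus has density at most $e^{T+1}$ with respect to the uniform measure on the sphere of $\cN$.

For uniform $a$ on this sphere, $\norm{Xa}$ is $3$-Lipschitz and has mean square at least $1/4$. It is below $1/4$ with probability at most $Ce^{-ck}$. For small $c_1$, \eqref{eq:average} gives
\[
 \Pp\bigl(\mathcal A_0\cap\{\norm{Xb_t'}<1/4\}\bigr)\le Ce^{T+1-ck}\le Ce^{-ck/2}.
\]
On $\mathcal A_0$, \eqref{eq:predict} gives $\norm{h_t}\ge\norm{Xb_t'}-66\omega$. Hence the event
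\[
 \mathcal G=\mathcal A_0\cap\{\norm{h_t}\ge1/5\text{ for all }t\le T+1\}
\]
has probability at least $1-Cke^{-ck}$.

\emph{Each $b_t$ is nearly orthogonal to the kernel.}
Now consider the moment after step (iii) of query $t$. Set
\[
 \cN=\Pi_{\cZ_t}^\perp\ker(\Pi_{\cP_t}B),\qquad
 \cW=\Pi_{\cZ_t}^\perp\ker B .
\]
The space $\cN$ is determined by the history, and $\dim\cN\ge k-4t\ge k/2$. By \eqref{eq:spaces}, $X=\Pi_{\cP_t}^\perp B$, and so $\cW=\cN\cap\ker X$. Replacing $B$ by $B^R$ therefore replaces $\cW$ by $R^{-1}\cW$.

On $\mathcal G$, we have $Bb_i\notin\cP_{i-1}\supset B\cZ_{i-1}$ for all $i$. Thus $B$ is injective on $\cZ_t$, and $\dim\cW=\dim\ker B=2$ almost surely.

Since $h_t\in\cP_t$, the vector $a=B^\top h_t/\norm{h_t}$ is determined by the history; set $a=0$ if $h_t=0$. It satisfies $\norm a\le9$, $a\perp\cZ_{t-1}$ and $\ip a{b_t}=\norm{h_t}$. For $v\in\ker B$,
\[
 0=\ip av=\norm{h_t}\ip{b_t}v+\ip a{\Pi_{\cZ_t}^\perp v}.
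\]
Consequently,
\begin{equation}\label{eq:increment}
 \norm{\Pi_{\ker B}b_t}\le5\norm{\Pi_\cW a}\qquad\text{on }\mathcal G .
\end{equation}

Work on the invariant event $\mathcal A\cap\{\dim\cW=2\}$. Along a geodesic $Re^{sE}$ of $SO(\cN)$ with $\norm E_F=1$, we have $\norm{\dot B}_F\le3$ and $\norm{\ddot B}_*\le3\norm{E^2}_*=3$. By \eqref{eq:logdet}, the Hessian of $R\mapsto\Psi(B^R)$ is at most $2(T+1)$. For small $c_1$, \eqref{eq:BE} shows that every $1$-Lipschitz function has variance at most $10/k$ under $\nu_B$.

The map $O=I-2\Pi_\cW$ lies in $SO(\cN)$ because $\dim\cW=2$, and $XO=X$. Thus $R\mapsto OR$ preserves $\nu_B$ and changes the sign of $\Pi_\cW Ra$. Both coordinates of this vector are therefore centered, and they are $9$-Lipschitz in $R$. It follows that
\[
 \int\norm{\Pi_{R^{-1}\cW}a}^2\,\nu_B(\mathrm dR)
 =\int\norm{\Pi_\cW Ra}^2\,\nu_B(\mathrm dR)\le\frac Ck .
\]
By \eqref{eq:average} and \eqref{eq:increment}, $\E[\mathbf 1_{\mathcal G}\norm{\Pi_{\ker B}b_t}^2]\le C/k$. Since $z_\eta\in\cZ_{T+1}$, Cauchy--Schwarz gives
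\begin{equation}\label{eq:perturbed}
 \E\frac{\norm{\Pi_{\ker B}z_\eta}^2}{\norm{z_\eta}^2}
 \le\Pp(\mathcal G^c)+\sum_{t=1}^{T+1}\E\bigl[\mathbf 1_{\mathcal G}\norm{\Pi_{\ker B}b_t}^2\bigr]
 \le\frac{C(T+1)}k ,
\end{equation}
uniformly in $\eta$.

\emph{Removing the perturbation.}
Suppose first that the queries and the output are continuous functions of the earlier answers. The solution of \eqref{eq:fp} is continuous in $y$. By induction on the queries, for each $B$ the vector $z_\eta$ converges as $\eta\downarrow0$ to the output of the exact run, whatever the perturbations. The ratio in \eqref{eq:perturbed}, defined as zero at the origin, is lower semicontinuous. Fatou's lemma gives the proposition.

In general, apply the theorems of Lusin and Tietze to each of the $T+1$ Borel decision maps, using the law of its input in the exact run. This gives a continuous algorithm whose exact run agrees with the original one outside an event of arbitrarily small probability. Since the ratio is at most one, the bound holds for the original algorithm.
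\end{proof}

\section{Conclusion}

An exact proximal map makes a nonsmooth term free in optimization, but not in sampling. Any sampler needs $\Omega(\min\{\Gamma/\varepsilon,\Gamma^{2/3}\})$ evaluations. At relative accuracy $\delta$, the optimal number of parallel iterations is $1/\delta$ up to logarithms, and Moreau--Yosida smoothing attains it.

The matching upper bound counts rounds, not total evaluations. We have not determined the total query complexity at constant accuracy, where our exponent $2/3$ compares with the exponent $2$ of \cite{GLL,FYC}. The lower bounds are worst-case statements about the Euclidean proximal map. They do not exclude faster samplers for particular penalties or with proximal maps in other metrics.

\appendix
\section{Rigid Polyhedra}\label{app:rigid}

This appendix proves Lemma~\ref{lem:rigid}. By the choice of $C_1$, we may assume that $\theta$ is large. Call an event \emph{negligible} if its probability is at most $Ce^{-c\sqrt\theta}$.

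\subsection{The distance from a fixed point}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}(a)]
For $1\le r\le\theta$, we construct $Q$ with $|\ds_Q(w)-r|\le C\theta^{-1/2}$ outside a negligible event. Part (a) then follows on replacing $r$ by $r-C\theta^{-1/2}$.

Let $\zeta$ be a standard normal variable with density $\varphi$, and put
\[
 \psi(t)=\E(\zeta-t)_+^2=\varphi(t)\int_0^\infty s^2e^{-ts-s^2/2}\dd s .
\]
For $t\ge1$, we have $\psi(t)\asymp\varphi(t)/t^3$ and $|(\log\psi)'(t)|\le Ct$. Let $M=\lceil r^2/\psi(\theta)\rceil\le e^{\theta^2}$, let $a_1,\dots,a_M$ be independent $N(0,I_n/n)$ vectors, and set
\[
 Q=\{x:\ \ip{a_i}x\le\theta\ \text{ for all }i\}.
\]
Fix $w$ with $\norm w=\sigma\sqrt n$ and $|\sigma-1|\le\theta^{-4}$. Write $a_i=\zeta_iw/(\sigma n)+a_i^\perp$ with $a_i^\perp\perp w$. The $\zeta_i$ are standard normal and independent of the $a_i^\perp$. The point $w$ violates the $i$th constraint by $v_i=(\sigma\zeta_i-\theta)_+$.

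\emph{The violations.}
Since $|\theta/\sigma-\theta|\le2\theta^{-3}$,
\[
 \E\norm v^2=M\sigma^2\psi(\theta/\sigma)=r^2(1+O(\theta^{-2}))=r^2+O(r/\theta).
\]
The bound $\Pp(\zeta\ge t)\le\varphi(t)/t$ gives
\begin{equation}\label{eq:tail}
 M\,\Pp(\sigma\zeta\ge\theta+s)\le Cr^2\theta^2e^{-\theta s/2},\qquad s\ge-1/\theta .
\end{equation}
In particular, $\sum_i\E v_i^4\le Cr^2/\theta^2$. Let $I=\{i:\sigma\zeta_i\ge\theta-1/\theta\}$. Outside a negligible event,
\begin{equation}\label{eq:v}
 \max_iv_i\le\theta^{-1/2},\qquad |I|\le C\theta^4,\qquad
 |\norm v-r|\le2\theta^{-1/2}.
\end{equation}
The first two bounds follow from \eqref{eq:tail}, by a union bound and a binomial tail bound. For the third, apply Bernstein's inequality to $\sum_i\min\{v_i^2,1/\theta\}$. By \eqref{eq:tail}, the truncation changes the mean by at most $C\theta^4e^{-\sqrt\theta/2}$. A deviation of $r\theta^{-1/2}$ has probability at most $2\exp(-c\min\{\theta,r\sqrt\theta\})$.

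Condition on values of the $\zeta_i$ satisfying \eqref{eq:v}, and put $y=\sum_iv_ia_i^\perp$. Then $n\norm y^2/\norm v^2$ is chi-squared with $n-1$ degrees of freedom. Outside a negligible event,
\begin{equation}\label{eq:y}
 \bigl|\norm y^2/\norm v^2-1\bigr|\le\sqrt{\theta/n}.
\end{equation}

\emph{The lower bound.}
The component of $\sum_iv_ia_i$ along $w$ has length
\[
 \frac1{\sqrt n}\sum_iv_i\zeta_i\le\frac{2\theta\sqrt{|I|}}{\sqrt n}\norm v\le C\theta^{-2}\norm v .
\]
Its orthogonal component is $y$, so $\norm{\sum_iv_ia_i}\le(1+C\theta^{-4})\norm v$. Every $x\in Q$ satisfies $\ip{\sum_iv_ia_i}{w-x}\ge\norm v^2$. Therefore
\[
 \ds_Q(w)\ge(1-C\theta^{-4})\norm v\ge r-C\theta^{-1/2}.
\]

\emph{The upper bound.}
Let $\beta=r\theta^{-3/4}/\sqrt n$ and $x=(1-\beta)w-y$. Since $y\perp w$,
\[
 \norm{w-x}^2=\norm y^2+\sigma^2r^2\theta^{-3/2}.
\]
Together with $r\le\theta$, this gives $\norm{w-x}\le r+C\theta^{-1/2}$. It remains to show that $x\in Q$.

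Condition also on $y$. Then $a_i^\perp$ is Gaussian with mean $v_iy/\norm v^2$ and covariance at most $I_n/n$. Hence $\ip{a_i^\perp}y=v_i\norm y^2/\norm v^2-\chi_i$, where $\chi_i$ is a centered Gaussian variable of variance at most $Cr^2/n$. By \eqref{eq:v} and \eqref{eq:y},
\begin{align*}
 \ip{a_i}x-\theta
 &=(1-\beta)(\sigma\zeta_i-\theta)-\beta\theta-v_i\norm y^2/\norm v^2+\chi_i\\
 &\le-\tfrac12(\theta-\sigma\zeta_i)_+-\frac{r\theta^{1/4}-1}{\sqrt n}+\chi_i .
\end{align*}
For $i\in I$, this is positive with probability at most $e^{-c\sqrt\theta}$. For $i\notin I$, the probability is at most $\exp(-cn/(r\theta)^2)\le e^{-c\theta^6}$. Thus $x\notin Q$ with probability at most $C\theta^4e^{-c\sqrt\theta}+e^{\theta^2-c\theta^6}$, which is negligible.
\end{proof}

\subsection{The exponential moment}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}(b)]
Put $\eta=C_0\theta^{-1/2}$, and take $C_1$ large enough that $\Gamma\eta\le1/4$. Under $\gamma_n$, the event $|\norm w-\sqrt n|>\theta$ is negligible. Part (a), Fubini's theorem and Markov's inequality show that, outside a negligible event for $Q$,
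\[
 \gamma_n\{r-\eta\le\ds_Q\le r\}\ge0.9 .
\]
Chebyshev's inequality gives $\gamma_n\{\norm w>\sqrt n+2\}\le1/8$. This proves the first condition in \eqref{eq:rigid}.

The function $H(t)=\gamma_n\{\ds_Q\le t\}$ is log-concave by Pr\'ekopa's theorem. It satisfies $H(r)\ge0.9$ and $H(r-2\eta)\le0.1$. Hence $H(r-s)\le9^{-s/(2\eta)}\le e^{-s/\eta}$ for $s\ge2\eta$, and
\[
 \int e^{\Gamma(r-\ds_Q)_+}\dd\gamma_n
 \le e^{2\Gamma\eta}+\int_{2\eta}^\infty\Gamma e^{\Gamma s-s/\eta}\dd s
 \le e^{1/2}+\frac{e^{-3/2}}3\le2 .
\]
This is the second condition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACV} N.~Anari, S.~Chewi, and T.-D.~Vuong. Fast parallel sampling under isoperimetry. In \emph{Conference on Learning Theory}, 2024.

\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

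\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{CLO} Y.~Chen, G.~Lan, and Y.~Ouyang. Accelerated schemes for a class of variational inequalities. \emph{Mathematical Programming}, 165:113--149, 2017.

\bibitem{CdDLLN} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

\bibitem{Dogariu} E.~Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

\bibitem{DMP} A.~Durmus, \'E.~Moulines, and M.~Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: When Langevin meets Moreau. \emph{SIAM Journal on Imaging Sciences}, 11(1):473--506, 2018.

\bibitem{FYC} J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. In \emph{Conference on Learning Theory}, 2023.

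\bibitem{GLL} S.~Gopi, Y.~T.~Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{Conference on Learning Theory}, 2022.

\bibitem{LST} Y.~T.~Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{Conference on Learning Theory}, 2021.

\bibitem{JLiu} J.~Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

\bibitem{LC} L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.

\bibitem{Nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, pages 169--187. Springer, 2003.

\bibitem{Nesterov} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.

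\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185:1--35, 2021.

\bibitem{SL} R.~Shen and Y.~T.~Lee. The randomized midpoint method for log-concave sampling. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

\bibitem{XZa} Y.~Xin and Z.~Zhang. Active-trace complexity bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2608.13467, 2026.

\bibitem{XZ} Y.~Xin and Z.~Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193, 2026.

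\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

\end{thebibliography}

\end{document}
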